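\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Strongly convex principal component pursuit]
{Strongly Convex Principal Component Pursuit without a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
You, Wan and Liu showed that a strongly convex program recovers a low-rank
matrix and a sparse matrix exactly from reduced linear measurements of their
sum. We give a short proof that constructs no dual certificate. We first prove
one inequality for the random support and one for the random measurements. We
then deduce exact recovery, and the bounds on the penalty parameter, by
comparing values of the objective. The only probabilistic results quoted are
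Hoeffding's inequality and Gordon's escape theorem. The proof also saves a
logarithm in the rank, allows a quarter of the measurements to be removed, and
lets the signs of the errors depend on their support.
\end{abstract}

\maketitle

\section{Introduction}

Many data matrices in imaging and machine learning have the form
$M=L_0+S_0\in\R^{n\times n}$, with $L_0$ of low rank and $S_0$ sparse.
Cand\`es, Li, Ma and Wright \cite{CLMW} proved that the two terms can be
separated by principal component pursuit,
\[
\text{minimize}\quad \|L\|_*+\lambda\|S\|_1
\qquad\text{subject to}\quad L+S=M,
\]
even if the rank has order $n/\log^2 n$ and a constant fraction of the entries,
chosen at random, is corrupted. Ganesh, Min, Wright and Ma \cite{GMWM} proved
the same when $M$ is seen only through its projection onto a random subspace
$Q$ of codimension $O(n)$.

Some algorithms minimize a strongly convex version of this objective. Zhang,
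Cai, Cheng and Zhu \cite{ZCCZ} showed that recovery from the full matrix
remains exact when the added quadratic term is small enough, and You, Wan and
Liu \cite{YWL} extended this to reduced measurements. The proof in \cite{YWL}
rests on a dual certificate $W^L+W^S+W^Q$. The first part is built by the
golfing scheme of Gross \cite{Gross}, and the other two by least squares and
Neumann series. Each part must be estimated in several norms, which in turn
needs bounds on the angles between three subspaces. The estimates for $W^L$ and
$W^S$ are imported from \cite{GMWM}, which builds on \cite{CLMW}. The related
analyses in \cite{CJSC,Li} also use golfing. The modular approach of
\cite{WGMM} starts from the certificate of \cite{CLMW}, and does not reach a
constant fraction of errors.

In this paper we prove the theorem of \cite{YWL} directly, using no result from
any of these works. There is no golfing, no operator inversion, no matrix
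Bernstein inequality and no estimate of an angle between subspaces.

\subsection{Basic problem formulation}
Throughout, $\lambda=1/\sqrt n$ and $0<\tau\le\infty$. The program is
\begin{equation}\label{eq:prog}
\begin{aligned}
&\text{minimize}&& f(L,S)=\|L\|_*+\lambda\|S\|_1
 +\frac1{2\tau}\|L\|_F^2+\frac1{2\tau}\|S\|_F^2\\
&\text{subject to}&& \cP_Q(L+S)=\cP_QM .
\end{aligned}
\end{equation}
The matrix $L_0$ is fixed, with rank $r$ and reduced singular value
decomposition $U\Sigma V^*$. It is $\mu$-incoherent, that is,
\[
\max_i\|U^*e_i\|_2^2\le\frac{\mu r}{n},\qquad
\max_j\|V^*e_j\|_2^2\le\frac{\mu r}{n},\qquad
\|UV^*\|_\infty\le\frac{\sqrt{\mu r}}{n}.
\]
The matrix $S_0$ vanishes outside a set $\Omega$ that contains each position
independently with probability $\rho$. The subspace $Q^\perp$ is uniformly
distributed among the $p$-dimensional subspaces of $\R^{n\times n}$. Here is the
statement to be proved.

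\begin{theorem}[{\cite[Theorems 3.2 and 3.3]{YWL}}]\label{thm:main}
There are numerical constants $C_r,\rho_0>0$ with the following property. Fix
$C_p>0$ and suppose that
\begin{equation}\label{eq:old}
r<\frac{C_r\,n}{\mu\log^2n},\qquad p<C_pn,\qquad \rho<\rho_0 .
\end{equation}
Put $\gamma=\|\cP_{\Omega^\perp}L_0\|_\infty$ and
$\delta=\|\cP_\Omega(L_0-S_0)\|_F$. With high probability, $(L_0,S_0)$ is the
unique solution of \eqref{eq:prog} if
\begin{equation}\label{eq:tauA}
\tau\ge\max\left(\frac{\gamma}{(\beta-\frac12)\lambda},\
\frac{\delta}{(\alpha-\frac14)\lambda},\
\frac{4(\gamma+\delta)}{\lambda},\ \|M\|_F\right),
\end{equation}
where $\alpha>\frac14$, $\beta>\frac12$ and $\alpha+\beta\le1$, or if
\begin{equation}\label{eq:tauB}
\tau\ge\frac{8\sqrt{15}\,\|M\|_F}{3\lambda}.
\end{equation}
\end{theorem}

As in \cite[Remark 1]{GMWM}, high probability means probability at least
$1-Cn^{-c}$, where $c>0$ is numerical and $C$ depends only on $C_p$. We obtain
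$c=10$. From now on we assume only that
\begin{equation}\label{eq:new}
n\ge10^6,\qquad \frac{\mu r}{n}\le\nu:=\frac{10^{-6}}{\log n},\qquad
p\le\frac{n^2}{4},\qquad \rho\le\rho_0,
\end{equation}
with $\rho_0$ given by Lemma \ref{lem:support}. If $C_r=10^{-6}$, then
\eqref{eq:old} implies \eqref{eq:new} for $n\ge\max(10^6,4C_p)$, and smaller
$n$ are covered by enlarging $C$. We assume nothing about the values of $S_0$
on $\Omega$, whereas the certificate in \cite{GMWM,YWL} uses random signs.

We measure a perturbation $(L_0+A,S_0+B)$ by a single seminorm $N(A,B)$.
Lemma \ref{lem:support} says that little of the $\ell_1$ mass of any matrix $H$
lies on $\Omega$, compared with $N(H,H)$. Lemma \ref{lem:subspace} says that
$N(A,B)$ controls the unobserved sum $A+B$. Together they force the objective
to increase by at least $N(A,B)/4$.

The closest precedent we know for Lemma \ref{lem:support} is due to Gong, Lai
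and Ma \cite[Theorem 2]{GLM}. In work on a nonconvex formulation, they bound
$\|\cP_\Omega H\|_1/\|H\|_1$ by generic chaining, for $H$ in the tangent space
at $L_0$, when $\rho\lesssim1/\log n$ and $r\lesssim\sqrt{n/\mu}/\log n$. Our
method is symmetrization, contraction and H\"older's inequality, as used to
sample $\ell_1$ norms on a subspace by Talagrand \cite{Tal} and by Cohen and
Peng \cite{CP}. What we add is that, with a nuclear norm term, this method
applies to all matrices and replaces the certificate. Lemma \ref{lem:subspace}
follows the Gaussian width method of \cite{RV,CRPW}. The persistence of a
minimizer under a small regularization is a known principle \cite{FT}, and Lai
and Yin \cite{LY} treated strongly convex $\ell_1$ and nuclear norm models
through null space inequalities.

\subsection{Contents and notation}
We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and
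Frobenius norms, and $\ip XY=\operatorname{trace}(X^*Y)$. The norms $\|X\|_1$
and $\|X\|_\infty$ and the absolute value $|X|$ are entrywise. The symbol $\cP$
denotes an orthogonal projection. In particular $\cP_\Omega$ keeps the entries
in $\Omega$ and $\cP_{\Omega^\perp}$ keeps the others. The indicator matrix of
$\Omega$ is $\mathbf 1_\Omega$. Let $T=\{UX^*+YV^*:X,Y\in\R^{n\times r}\}$ be
the tangent space, so that $\cP_{T^\perp}X=(I-UU^*)X(I-VV^*)$. This map does
not increase the nuclear norm. We have
$\|\cP_{T^\perp}e_ie_j^*\|_F^2=(1-\|U^*e_i\|_2^2)(1-\|V^*e_j\|_2^2)$, so
incoherence gives
\begin{equation}\label{eq:inc}
\|\cP_Te_ie_j^*\|_F^2\le2\nu,\qquad \dim T\le2\nu n^2,\qquad
\|UV^*\|_\infty\le10^{-3}\lambda .
\end{equation}
The second bound is the sum of the first over all $i,j$. Finally, set
\[
N(A,B)=\|\cP_{T^\perp}A\|_*+\lambda\|B\|_1,\qquad
\kappa(X)=\max\bigl(\lambda\|X\|,\ \|\cP_TX\|_\infty\bigr).
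\]

Section 2 proves the two inequalities. Section 3 derives the bounds on $\tau$
and Theorem \ref{thm:main}. Section 4 concludes.

\section{Important lemmas}

We begin with the two textbook results that we quote. A random variable $\xi$
is \emph{$\sigma$-subgaussian} if $\E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all
real $t$.

\begin{lemma}[Hoeffding; see {\cite[Chapter 7]{FR}}]\label{lem:hoeffding}
A centered variable with values in $[-1,1]$ is $1$-subgaussian. If $X$ has
independent $\sigma$-subgaussian entries and $Y$ is a fixed matrix with
$\|Y\|_F\le b$, then $\Prob[\ip XY>t]\le e^{-t^2/(2\sigma^2b^2)}$ for all
$t>0$.
\end{lemma}

\begin{lemma}[Gordon \cite{Gordon}; see {\cite[Theorem 9.21]{FR}}]
\label{lem:gordon}
Let $D$ be a compact subset of the unit sphere of a Euclidean space, let $Z$ be
a standard Gaussian vector in that space, and put $w=\E\max_{G\in D}\ip ZG$. If
$w<\sqrt{m-1}$, then a uniformly random subspace of codimension $m$ meets $D$
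with probability at most $\exp(-(\sqrt{m-1}-w)^2/2)$.
\end{lemma}

Both of our inequalities use the following union bound.

\begin{lemma}\label{lem:kappa}
If $X\in\R^{n\times n}$ has independent $\sigma$-subgaussian entries, then
$\Prob[\kappa(X)>8\sigma]\le n^{-10}$.
\end{lemma}

\begin{proof}
Take a $\frac14$-net of the unit sphere of $\R^n$ with at most $9^n$ points.
Then $\|X\|\le2\max\ip X{uv^*}$, with $u,v$ ranging over the net. By Lemma
\ref{lem:hoeffding},
\[
\Prob[\|X\|>8\sigma\sqrt n]\le81^ne^{-8n}\le e^{-3n}.
\]
Since $(\cP_TX)_{ij}=\ip X{\cP_Te_ie_j^*}$, the same lemma and \eqref{eq:inc}
give
\[
\Prob[\|\cP_TX\|_\infty>8\sigma]\le2n^2e^{-16/\nu}\le2n^{-14}.
\]
The sum of the two bounds is at most $n^{-10}$.
\end{proof}

The next lemma is a form of the contraction principle
\cite[Theorem 4.12]{LT}. For the absolute value, the usual
coordinate-by-coordinate proof is very short and compares the tails themselves.

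\begin{lemma}\label{lem:abs}
Let $X$ have independent, symmetrically distributed entries, and let $K$ be a
nonempty compact set of matrices. For every real $s$,
\[
\Prob\Bigl[\max_{H\in K}\ip X{|H|}>s\Bigr]\le
\Prob\Bigl[\max_{H\in K}\ip XH>s\Bigr].
\]
\end{lemma}

\begin{proof}
We remove the absolute values from $\sum_{i,j}X_{ij}|H_{ij}|$ one at a time. To
treat position $(i,j)$, condition on $b=|X_{ij}|$ and on all other entries, so
that $X_{ij}=\pm b$ with a fair sign. Let $a(H)$ be the sum of the other terms
in their current form, and put $v_\pm=\max_K(a(H)\pm bH_{ij})$. Then
\[
\max_K\bigl(a(H)+b|H_{ij}|\bigr)=\max(v_+,v_-),\qquad
\max_K\bigl(a(H)-b|H_{ij}|\bigr)\le\min(v_+,v_-).
\]
Hence replacing $|H_{ij}|$ by $H_{ij}$ cannot decrease the number of signs for
which the maximum exceeds $s$.
\end{proof}

We can now prove the key lemma.

\begin{lemma}\label{lem:support}
Let $\varepsilon=1/2000$. There is a numerical integer $k\ge4$ such that, if
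$\rho\le\rho_0:=1/k$, then with probability at least $1-kn^{-10}$,
\begin{equation}\label{eq:support}
\lambda\|\cP_\Omega H\|_1\le\varepsilon N(H,H)
\qquad\text{for all }H\in\R^{n\times n}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{A. Splitting the positions.}
Put $\sigma=\varepsilon/16$ and $k=\lceil2e^{1/\sigma^2}\rceil$. Assign each
position independently and uniformly to one of $k$ classes
$\Omega_1,\dots,\Omega_k$. Since $\rho\le1/k$, we may couple this assignment
with $\Omega$ so that $\Omega\subset\Omega_1$.

Fix $l\ge2$ and let $X=\mathbf 1_{\Omega_1}-\mathbf 1_{\Omega_l}$. Its entries
are independent and symmetrically distributed. They are also
$\sigma$-subgaussian. Indeed, $2/k\le e^{-1/\sigma^2}\le q!\,\sigma^{2q}$ and
$(2q)!\ge2^q(q!)^2$ for every integer $q\ge1$, so
\[
\E e^{tX_{ij}}=1+\frac2k\sum_{q\ge1}\frac{t^{2q}}{(2q)!}
\le\sum_{q\ge0}\frac{(\sigma t)^{2q}}{2^q\,q!}=e^{\sigma^2t^2/2}.
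\]

\textbf{B. Comparing two classes.}
For every $H$, duality of norms gives
\[
\ip X{\lambda H}=\lambda\ip X{\cP_{T^\perp}H}+\lambda\ip{\cP_TX}{H}
\le\kappa(X)N(H,H).
\]
Apply Lemma \ref{lem:abs} with $K=\{\lambda H:N(H,H)\le1\}$ and
$s=8\sigma=\varepsilon/2$, and then Lemma \ref{lem:kappa}. With probability at
least $1-n^{-10}$, we obtain
\[
\lambda\|\cP_{\Omega_1}H\|_1-\lambda\|\cP_{\Omega_l}H\|_1
=\ip X{|\lambda H|}\le\frac\varepsilon2N(H,H)\qquad\text{for all }H.
\]

\textbf{C. Averaging.}
The comparison is trivial for $l=1$, so it holds for all $l=1,\dots,k$ with
probability at least $1-kn^{-10}$. Averaging over $l$ and using
$1/k\le\varepsilon/2$ gives
\[
\lambda\|\cP_\Omega H\|_1\le\lambda\|\cP_{\Omega_1}H\|_1
\le\frac\lambda k\|H\|_1+\frac\varepsilon2N(H,H)\le\varepsilon N(H,H).
\qedhere
\]
\end{proof}

The second inequality deals with the missing measurements. It is trivial when
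$p=0$.

\begin{lemma}\label{lem:subspace}
With probability at least $1-n^{-10}$,
\begin{equation}\label{eq:subspace}
\sqrt n\,\|A+B\|_F\le100\,N(A,B)\qquad\text{whenever }A+B\in Q^\perp .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, it suffices that $Q^\perp$ miss the compact set
\[
D=\{A+B:\ \|A+B\|_F=1,\ N(A,B)\le\sqrt n/100\}.
\]
Let $Z$ have independent standard normal entries, let $X$ be its matrix of
signs, and put $Y=\cP_{T^\perp}X$. Then
\[
\ip Y{A+B}=\ip X{\cP_{T^\perp}A}+\ip{X-\cP_TX}{B}
\le\sqrt n\,(1+\kappa(X))\,N(A,B),
\]
and therefore
\[
w=\E\max_{G\in D}\ip ZG\le\E\|Z-Y\|_F+\frac n{100}\bigl(1+\E\kappa(X)\bigr).
\]
We always have $\kappa(X)\le\|X\|_F=n$, so Lemma \ref{lem:kappa} with
$\sigma=1$ gives $\E\kappa(X)\le9$. Next, $Z-Y=\cP_TZ+\cP_{T^\perp}(Z-X)$ and
$\E(|Z_{ij}|-1)^2=2-2\sqrt{2/\pi}<0.41$. By \eqref{eq:inc},
\[
\E\|Z-Y\|_F^2\le\dim T+0.41n^2\le(0.7n)^2.
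\]
Thus $w\le0.8n$. The codimension $m=n^2-p$ of $Q^\perp$ is at least $3n^2/4$,
so $\sqrt{m-1}\ge0.85n$. By Lemma \ref{lem:gordon}, $Q^\perp$ meets $D$ with
probability at most $e^{-n^2/800}\le n^{-10}$.
\end{proof}

\section{Bounding the parameter $\tau$}

We first give a deterministic condition for exact recovery. We then check that
it holds with high probability, and finally express the bound on $\tau$ through
$M$ alone.

\begin{theorem}\label{thm:det}
Suppose that \eqref{eq:inc}, \eqref{eq:support} and \eqref{eq:subspace} hold,
that $S_0$ vanishes outside $\Omega$, and that
\[
\tau\ge\tau_0:=\frac{2\|L_0-S_0\|_\infty}{\lambda}+200\lambda\|L_0\|_F .
\]
Then $(L_0,S_0)$ is the unique solution of \eqref{eq:prog}.
\end{theorem}

\begin{proof}
Let $(L_0+A,S_0+B)$ be feasible, so that $G=A+B\in Q^\perp$, and write
$N=N(A,B)$. Both $\|G\|_*$ and $\lambda\|G\|_1$ are at most $\sqrt n\|G\|_F$,
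which is at most $100N$ by \eqref{eq:subspace}. The triangle inequality gives
$\lambda\|A\|_1\le101N$ and $N(B,B)\le101N$. Hence, by \eqref{eq:inc} and
\eqref{eq:support},
\begin{equation}\label{eq:small}
|\ip{UV^*}{A}|\le\frac N8,\qquad 2\lambda\|\cP_\Omega B\|_1\le\frac N8 .
\end{equation}

Let $U_1\Sigma_1V_1^*$ be the reduced singular value decomposition of
$\cP_{T^\perp}A$. Then $\|UV^*+U_1V_1^*\|\le1$, and pairing this matrix with
$L_0+A$ gives
\[
\|L_0+A\|_*\ge\|L_0\|_*+\|\cP_{T^\perp}A\|_*+\ip{UV^*}{A}.
\]
Since $S_0$ vanishes outside $\Omega$,
\[
\|S_0+B\|_1\ge\|S_0\|_1+\|B\|_1-2\|\cP_\Omega B\|_1 .
\]
By \eqref{eq:small}, the sum of the first two terms of $f$ increases by at
least $3N/4$. By convexity, the sum of the quadratic terms changes by at least
\[
\frac{\ip{L_0}{A}+\ip{S_0}{B}}{\tau}
=\frac{\ip{L_0}{G}-\ip{L_0-S_0}{B}}{\tau}
\ge-\frac{\tau_0}{2\tau}N\ge-\frac N2,
\]
where we used $\|G\|_F\le100\lambda N$ and $\|B\|_1\le N/\lambda$. Altogether,
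\[
f(L_0+A,S_0+B)\ge f(L_0,S_0)+\frac N4 .
\]
If $N=0$, then $B=0$ and $G=0$, so $A=0$. This proves uniqueness.
\end{proof}

\begin{theorem}\label{thm:prob}
Assume \eqref{eq:new}. There is an event of probability at least
$1-(k+2)n^{-10}$ on which the following holds for every $S_0$ vanishing outside
$\Omega$. The pair $(L_0,S_0)$ is the unique solution of \eqref{eq:prog} for
all $\tau\ge\tau_0$, and
\begin{equation}\label{eq:crit}
\tau_0\le\max\left(\frac{4\|L_0-S_0\|_\infty}{\lambda},\ \|M\|_F\right).
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:support} and \ref{lem:subspace} and Theorem \ref{thm:det} give
the first claim, outside an event of probability $(k+1)n^{-10}$. For the
second, we show that with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:LM}
\|L_0\|_\infty\le\sqrt{2\nu}\,\|L_0\|_F,\qquad \|L_0\|_F\le2\|M\|_F .
\end{equation}
We may assume $L_0\ne0$. The first inequality follows from \eqref{eq:inc},
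because $(L_0)_{ij}=\ip{L_0}{\cP_Te_ie_j^*}$. So the numbers
$Y_{ij}=(L_0)_{ij}^2/\|L_0\|_F^2$ are at most $2\nu$ and sum to $1$, whence
$\|Y\|_F^2\le2\nu$. Lemma \ref{lem:hoeffding}, applied to
$\mathbf 1_\Omega-\E\mathbf 1_\Omega$, gives
\[
\Prob\bigl[\ip{\mathbf 1_\Omega}{Y}>\rho+\tfrac12\bigr]
\le e^{-1/(16\nu)}\le n^{-10}.
\]
Outside this event, since $\rho\le\frac14$, we have
$\|M\|_F^2\ge\|\cP_{\Omega^\perp}L_0\|_F^2\ge\frac14\|L_0\|_F^2$. This proves
\eqref{eq:LM}. As $\lambda\le10^{-3}$, it follows that
$\tau_0\le2\|L_0-S_0\|_\infty/\lambda+\frac12\|M\|_F$, which implies
\eqref{eq:crit}.
\end{proof}

On the same event, \eqref{eq:LM} gives
\[
\|L_0-S_0\|_\infty=\|2L_0-M\|_\infty\le(4\sqrt{2\nu}+1)\|M\|_F\le1.01\|M\|_F .
\]
Therefore $\tau_0\le(2.02+400/n)\|M\|_F/\lambda$, and we have proved the
following.

\begin{theorem}\label{thm:data}
Assume \eqref{eq:new}. On the event of Theorem \ref{thm:prob}, for every $S_0$
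vanishing outside $\Omega$, the pair $(L_0,S_0)$ is the unique solution of
\eqref{eq:prog} whenever
\[
\tau\ge\frac{3\|M\|_F}{\lambda}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As noted in Section 1.1, we may assume \eqref{eq:new}. The entries of $L_0-S_0$
are at most $\gamma$ in absolute value outside $\Omega$, and at most $\delta$
on $\Omega$. So, by \eqref{eq:crit}, the last two terms of \eqref{eq:tauA}
already ensure $\tau\ge\tau_0$, and Theorem \ref{thm:prob} applies. Under
\eqref{eq:tauB}, Theorem \ref{thm:data} applies because $8\sqrt{15}/3>3$.
\end{proof}

\section{Conclusion}

The theorem of You, Wan and Liu, with both of its bounds on $\tau$, follows
from the two inequalities \eqref{eq:support} and \eqref{eq:subspace}. The same
proof allows rank of order $n/(\mu\log n)$, up to $n^2/4$ missing measurements,
and errors whose values are chosen after $\Omega$ and $Q$ are known. It lowers
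the constant in \eqref{eq:tauB} from $8\sqrt{15}/3$ to $3$. The case
$\tau=\infty$ reproves \cite[Theorem 1]{GMWM} for square matrices, and with
$p=0$ it gives the recovery theorem of \cite{CLMW} for square matrices in the
Bernoulli model. The constants $C_r$ and $\rho_0$ are unspecified in
\cite{GMWM,YWL}. Ours were chosen to keep the arithmetic short and are very
small, especially $\rho_0$. Finding realistic values by this method is left for
further work.

\end{document}
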